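# THE RANGE OF SOLUTIONS TO THE MINIMUM VARIANCE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum variance problem asks for a distribution on a discrete set $\Omega\subset\mathbb R^n$, with a given mean, whose covariance has the least norm. For the trace norm a Delaunay cell supports a solution, so only points within two covering radii of the mean are needed. We determine what replaces this bound for the Schatten $p$-norms with $1<p\le\infty$. For each such $p$ and each $n\ge3$ we construct a lattice and a mean for which every solution reaches more than $(cn)^{n/2}$ covering radii from the mean. Conversely, on every lattice and for every unitarily invariant norm, some solution stays within $(Cn)^{n/2}$ covering radii. Here $c,C>0$ are absolute constants. For general sets with finite covering radius no such bound exists, even in the plane. On those sets we find, to within a factor of two, the worst-case radius needed for a $(1+\varepsilon)$-approximate solution. On lattices $O(\varepsilon^{-1}\log^2(n/\varepsilon))$ covering radii suffice for $0<\varepsilon\le1$.

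**Key words.** covariance, Delaunay triangulation, lattices, Schatten norms, proximity

**AMS subject classifications.** 52C07, 11H31, 90C25, 15A60

## 1. Introduction.

This paper concerns the following local form of the minimum variance problem (MVP) of Strang [9].

**The range problem.** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, have finitely many points in each ball and finite covering radius $\mu=\sup_x\operatorname{dist}(x,\Omega)$. Fix $\bar x\in\mathbb R^n$ and a matrix norm $\rho$. Call a distribution on $\Omega$ feasible if it has mean $\bar x$ and finite covariance $V$. Call it a solution if it also minimizes $\rho(V)$. Let $\mathrm{opt}$ be the minimum, and let $\mathrm{opt}_L$ be the minimum over feasible distributions supported within distance $L\mu$ of $\bar x$. How large must $L\ge 2$ be to ensure that $\mathrm{opt}_L=\mathrm{opt}$, or that $\mathrm{opt}_L\le(1+\varepsilon)\,\mathrm{opt}$?*

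The MVP was posed for finite sets, with moment closure for reaction networks in mind. There $\Omega$ is part of a lattice and may be infinite, so a computation must be confined to a neighborhood of the mean. Strang showed that Delaunay simplices solve the problem for $\rho=\operatorname{tr}$, and observed that this makes it local. In the notation above, $L=2$ suffices. For a wider class of norms he showed that the support lies on an empty ellipsoid [9, Theorem 2.2], but gave no bound on its size. He left open which neighborhoods to use, what can be guaranteed about the support for other norms, and how the Schatten $p$-norm solutions depend on $p$ [9, section 4].

We show that the trace is exceptional. For each fixed $p\in(1,\infty]$ and for $0<\varepsilon\le 1$, the worst-case value of $L$ is as follows.

| | exact solution | within a factor $1+\varepsilon$ |
|---|---|---|
| lattices, $n\ge3$ | between $(cn)^{n/2}$ and $(Cn)^{n/2}$ | $O(\varepsilon^{-1}\log^2(n/\varepsilon))$ |
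| general $\Omega$ | infinite | $\Theta_p\big((n/\varepsilon)^{\frac12-\frac1{2p}}\big)$ |

The main result is the first entry. Its lower bound holds for sublattices of $\mathbb Z^n$, the lattices generated by stoichiometry vectors, and it does not weaken as $p$ approaches one (Theorem 2.2). Both upper bounds for lattices hold for every unitarily invariant norm (Theorems 2.4 and 2.8). The second row follows from Theorem 2.6. Section 3 gives small examples, and Appendix A contains the geometry of numbers that we use.

Long jumps are known to be necessary when a *prescribed* anisotropic covariance is matched on a grid [7], and their length can be bounded in terms of its condition number [10]. Here the covariance is an unknown and may be arbitrarily ill conditioned, so those bounds give no uniform range.

Our lower bound uses the ill-conditioned zero-one matrices of Alon and Vu [1], which build on work of Håstad [4]. A related super-exponential phenomenon occurs for volumes of lattice Delaunay simplices [8]. Our upper bound on the exact range borrows the sign-compatible decomposition from the proximity theorem of Cook, Gerards, Schrijver, and Tardos [2]. Both lattice upper bounds use a covering radius estimate of Regev and Stephens-Davidowitz [6], combined with the slicing theorem of Klartag and Lehec [5].

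## 2. Results.

Throughout this section $\rho$ is unitarily invariant and $\rho^\circ$ is its dual norm. For $V\succeq0$,

$$\rho(V)=\max\{\operatorname{tr}(AV):A\succeq0,\ \rho^\circ(A)\le1\}.\tag{2.1}$$

In particular, $\rho$ is monotone on positive semidefinite matrices. The Schatten norm $\|V\|_p$ is the $\ell_p$ norm of the singular values. Its dual is $\|\cdot\|_q$, where $1/p+1/q=1$.

Solutions exist. Indeed, a minimizing sequence has bounded second moments, so a subsequence converges to a distribution with mean $\bar x$. Fatou's lemma and monotonicity show that the limit is optimal.

For $A\succ0$ write $|z|_A=(z^TAz)^{1/2}$. For a sublattice $\Gamma$, let $\mu_A(\Gamma)$ be its covering radius within its own span, measured in this norm. A vector $d$ of a lattice $\Lambda$ is a *Voronoi vector for $A$* if $d^TAb\le b^TAb$ for all $b\in\Lambda$. We start with three standard facts, of which the first is essentially [9, Theorem 2.3].

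**LEMMA 2.1 (weighted total variance).** *Let $A\succ0$ have eigenvalues $\alpha_1\ge\dots\ge\alpha_n$.*

(i) *Some feasible distribution minimizing $\operatorname{tr}(AV)$ is supported within distance $2\mu\sqrt{\alpha_1/\alpha_n}$ of $\bar x$.*

(ii) *If $\Omega$ is a lattice, any two support points of any such minimizer differ by a Voronoi vector for $A$.*

(iii) *If $d$ is a Voronoi vector for $A$ and $\Gamma$ is a sublattice, the $A$-orthogonal projection of $d$ onto $\operatorname{span}\Gamma$ has $A$-length at most $2\mu_A(\Gamma)$.*

*Proof.* In the norm $|\cdot|_A$, the point $\bar x$ lies in a Delaunay cell. The vertices of this cell lie on an empty sphere with some center $o$ and radius at most $\mu\sqrt{\alpha_1}$. Since $\operatorname{tr}(AV)=\mathbb E|X-o|_A^2-|\bar x-o|_A^2$, any feasible distribution on these vertices is a minimizer. This gives (i).

For (ii), move a small mass from $z$ to $z-b$ and the same mass from $z'$ to $z'+b$. The mean is unchanged. The cost changes by a positive multiple of $b^TAb-(z-z')^TAb$, which must therefore be nonnegative.

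For (iii), the defining inequalities say that $0$ is a nearest lattice point to $d/2$. It is then also a nearest point of $\Gamma$ to the projection of $d/2$. ∎

### 2.1. Exact solutions on lattices.

Let $\chi(m)$ be the largest absolute value of an entry in the inverse of an invertible $m\times m$ zero-one matrix. Alon and Vu [1] proved that

$$\chi(m)\ge m^{m/2}\,2^{-(2+o(1))m}.$$

Hence $\chi(n-2)\ge(cn)^{n/2}$ for all $n\ge3$, with an absolute constant $c>0$.

**THEOREM 2.2 (lower bound on the range).** *Let $n\ge3$ and $1<p\le\infty$. There are a full-rank lattice $\Lambda\subseteq\mathbb Z^n$ and a mean $\bar x$ such that every solution for $\rho=\|\cdot\|_p$ has a support point at distance greater than $\chi(n-2)\,\mu$ from $\bar x$.*

*Proof.* We first choose a distribution on the unit cube. We then deform $\mathbb Z^n$ so that this distribution becomes optimal.

*Step 1: a hyperplane with large coefficients.* Let $m=n-2$, and take a zero-one matrix whose inverse has an entry of size $\chi(m)$ in column $j$. That column is orthogonal to the $m-1$ rows other than row $j$, which we call $r_1,\dots,r_{m-1}$.

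Let $a_0$ be a primitive integer vector proportional to the column. The factor of proportionality is the inner product of $a_0$ with row $j$, which is a nonzero integer. Thus $\|a_0\|_\infty\ge\chi(m)$ (cf. [11]). Choose the sign of $a_0$ so that an entry of largest size is negative. Let $e\in\{0,1\}^m$ indicate the negative entries of $a_0$, and put

$$N=-a_0\cdot e\ge\chi(m),\qquad a=(N,N,a_0)\in\mathbb Z^n.$$

The vector $a$ is primitive. It is orthogonal to the $n-1$ linearly independent cube vertices

$$(0,0,r_1),\ \dots,\ (0,0,r_{m-1}),\quad(1,0,e),\quad(0,1,e),$$

which we call $b_1,\dots,b_{n-1}$. The vertex $z^*=(1,1,e)$ has $a\cdot z^*=N$. More generally,

$$z\in\{0,1\}^n,\quad z_1=z_2=1\quad\Longrightarrow\quad a\cdot z\ge N.\tag{2.2}$$

*Step 2: the lattice.* Let $0<\delta<1/2$. Give probability $\delta$ to $z^*$ and probability $(1-\delta)/n$ to each of $0,b_1,\dots,b_{n-1}$. Let $y$ be the mean and $W$ the covariance of this distribution. The $n+1$ points are affinely independent, so $W\succ0$. Define

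$$T=W^{-1/(2q)},\qquad\Lambda=T\mathbb Z^n,\qquad\bar x=Ty.$$

The image of our distribution under $T$ is feasible. Its covariance is $TWT=W^{1/p}$, which means $I$ when $p=\infty$. The norm of this covariance is $(\operatorname{tr}W)^{1/p}$.

*Step 3: the solutions.* Any feasible random vector has the form $TZ$, with $Z\in\mathbb Z^n$ and $\mathbb EZ=y$. Let $V$ be the covariance of $TZ$. Since $\operatorname{tr}W=\sum_i y_i(1-y_i)$, Hölder's inequality gives

$$(\operatorname{tr}W)^{1/q}\|V\|_p\ \ge\ \operatorname{tr}(W^{1/q}V)=\operatorname{tr}\operatorname{Cov}(Z)=\operatorname{tr}W+\sum_i\mathbb E[Z_i(Z_i-1)]\ \ge\ \operatorname{tr}W.\tag{2.3}$$

So the distribution of Step 2 is a solution, and every solution has equality throughout (2.3). In particular, every solution has $Z\in\{0,1\}^n$.

Every solution also has $V=W^{1/p}$. For $p<\infty$ this follows from strict convexity of the norm. For $p=\infty$ it follows from $I-V\succeq0$, $\operatorname{tr}(W(I-V))=0$, and $W\succ0$.

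Thus the first two moments of $Z$ are those of Step 2, and so $\mathbb E[Z_1Z_2]=\delta>0$. By (2.2), every solution has a support point $Tz$ with $a\cdot z\ge N$. Put $g=1/|T^{-1}a|$. Since $a\cdot y=\delta N$, this point satisfies

$$|Tz-\bar x|\ge g\,a\cdot(z-y)\ge(1-\delta)Ng.\tag{2.4}$$

*Step 4: the covering radius.* The level sets $a\cdot z\in\mathbb Z$ map under $T$ to parallel hyperplanes with spacing $g$. Because $a$ is primitive, each of them contains a coset in $\Lambda$ of the lattice generated by $Tb_1,\dots,Tb_{n-1}$. Therefore

$$\mu\le\tfrac12g+\tfrac12\sum_i|Tb_i|.\tag{2.5}$$

Both $0$ and $b_i$ have probability at least $1/(2n)$, so $W\succeq b_ib_i^T/(4n^2)$. Using $t^{-1/q}\le1+t^{-1}$ for $t>0$, we get

$$|Tb_i|^2\le|b_i|^2+b_i^TW^{-1}b_i\le n+4n^2.$$

On the other hand, concavity of $t^{1/q}$ gives

$$g^{-2}=a^TW^{1/q}a\le|a|^{2/p}(a^TWa)^{1/q}\le|a|^{2/p}(\delta N^2)^{1/q}.$$

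Since $q<\infty$, it follows that $g\to\infty$ as $\delta\to0$. The ratio of the right sides of (2.4) and (2.5) therefore tends to $2N$. Fix $\delta$ so that this ratio exceeds $3N/2$.

*Step 5: making the lattice integral.* Let $F$ be the finite set of $z\in\mathbb Z^n$ with $|T(z-y)|\le\frac32N\mu$. Every distribution on $F$ with mean $y$ has a covariance $W'$ with $\|TW'T^T\|_p>\|TWT^T\|_p$. By compactness, the same holds with $T$ replaced by any sufficiently close matrix $S$.

Choose such an $S$ to be rational, with $\|ST^{-1}\|_\infty\|TS^{-1}\|_\infty<3/2$. Then every point of $S\mathbb Z^n$ within $N$ covering radii of $Sy$ belongs to $SF$. So no solution for $S\mathbb Z^n$ with mean $Sy$ is supported within that distance. Multiplying $S$ by a common denominator completes the proof. ∎

We next show that this example has the largest possible range, up to a factor $e^{O(n)}$. The following lemma is proved in Appendix A, where the absolute constant $\kappa$ is defined.

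**LEMMA 2.3 (test vectors).** *Let $\Lambda\subset\mathbb R^n$ be a full-rank lattice and let $A\succ0$. There is a finite set $\mathcal B\subset\Lambda$, spanning $\mathbb R^n$, with the following properties.*

(i) *$\mathcal B$ contains every Voronoi vector for $A$.*

(ii) *Any $b_1,\dots,b_n\in\mathcal B$ satisfy $|\det(b_1,\dots,b_n)|\le\Delta\det\Lambda$, where $\Delta=(3\kappa\sqrt n)^n$.*

(iii) *If $|v\cdot b|\le|u\cdot b|$ for all $b\in\mathcal B$, then $v^TA^{-1}v\le9n\,u^TA^{-1}u$.*

**THEOREM 2.4 (upper bound on the range).** *For every full-rank lattice $\Lambda\subset\mathbb R^n$, every mean $\bar x$, and every unitarily invariant norm, some solution is supported within distance $7n^2(3\kappa\sqrt n)^n\mu$ of $\bar x$.*

*Proof.* We show that a long difference of support points would produce a short vector in the dual lattice, and hence a large covering radius.

*Step 1: optimality conditions.* It suffices to prove the bound for minimizers of $\rho(V)+\eta\operatorname{tr}V$ with $\eta>0$. These are then all supported on one finite set, and any limit point as $\eta\to0$ is a solution for $\rho$.

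Let $X$ be such a minimizer and let $V$ be its covariance. By (2.1), the cost is the support function of the compact convex set

$$\mathcal K=\{A_0+\eta I:A_0\succeq0,\ \rho^\circ(A_0)\le1\}.$$

The feasible covariances form a convex set. So there is a subgradient $A\in\mathcal K$ such that $A$ maximizes $\operatorname{tr}(AV)$ over $\mathcal K$ and $V$ minimizes $\operatorname{tr}(AV)$ over feasible covariances. Note that $A\succ0$.

The set $\mathcal K$ is invariant under orthogonal conjugation. Differentiating along conjugations shows that $A$ and $V$ commute. Let $u_1,\dots,u_n$ be a common orthonormal eigenbasis, with eigenvalues $\alpha_i$ for $A$ and $\lambda_i$ for $V$. Exchanging two eigenvalues of $A$ shows that $(\alpha_i-\alpha_k)(\lambda_i-\lambda_k)\ge0$. So for all $i$ and $k$, either $\lambda_i\ge\lambda_k$ or $\alpha_i\le\alpha_k$. Whenever $\lambda_k>0$, this gives

$$I\preceq\lambda_k^{-1}V+\alpha_kA^{-1}.\tag{2.6}$$

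*Step 2: replacing an eigenvector by a dual lattice vector.* Take $\mathcal B$ from Lemma 2.3. By Lemma 2.1(ii), it contains all differences of support points of $X$. Fix such a difference $d$ and an index $k$ with $u_k\cdot d\ne0$. Then $\lambda_k>0$.

Consider the cone of vectors $v$ such that, for every $b\in\mathcal B$, the number $v\cdot b$ is zero or has the same sign as $u_k\cdot b$. In particular, $v\cdot b=0$ whenever $u_k\cdot b=0$. This cone is polyhedral, and it is pointed because $\mathcal B$ spans $\mathbb R^n$.

By Carathéodory's theorem, $u_k$ is a sum of at most $n$ vectors on extreme rays of the cone. Their inner products with a fixed $b\in\mathcal B$ do not cancel. Hence one summand $v$ satisfies

$$|v\cdot d|\ge|u_k\cdot d|/n,\qquad|v\cdot b|\le|u_k\cdot b|\quad\text{for all }b\in\mathcal B.\tag{2.7}$$

Since $v$ lies on an extreme ray, it is orthogonal to $n-1$ linearly independent vectors $b_1,\dots,b_{n-1}\in\mathcal B$. Thus $v=ta$ for some real $t$, where $a$ is defined by

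$$a\cdot z=\det(b_1,\dots,b_{n-1},z)/\det\Lambda.$$

This nonzero functional is integer valued on $\Lambda$. A point $x$ with $a\cdot x=1/2$ is at distance at least $1/(2|a|)$ from $\Lambda$, so $|a|\ge1/(2\mu)$. Also $|a\cdot d|\le\Delta$ by Lemma 2.3(ii). Therefore

$$|v\cdot d|\le|t|\Delta\le2\mu\Delta|v|.\tag{2.8}$$

*Step 3: the length of $v$.* Let $X'$ be an independent copy of $X$. Since $X-X'\in\mathcal B$, the second part of (2.7) gives

$$v^TVv=\tfrac12\mathbb E\big(v\cdot(X-X')\big)^2\le\tfrac12\mathbb E\big(u_k\cdot(X-X')\big)^2=\lambda_k.$$

Lemma 2.3(iii) gives $v^TA^{-1}v\le9n/\alpha_k$. So $|v|^2\le1+9n\le10n$ by (2.6).

Now (2.7) and (2.8) yield $|u_k\cdot d|\le2\sqrt{10}\,n^{3/2}\Delta\mu$. Summing the squares over $k$ gives $|d|\le7n^2\Delta\mu$. This bounds the diameter of the support, whose convex hull contains $\bar x$. ∎

### 2.2. Approximate solutions.

Both of our approximation bounds come from enlarging a dual matrix until its weighted total variance problem becomes local.

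**LEMMA 2.5 (enlarging the weight).** *Let $L\ge2$. Suppose that for every nonzero $A\succeq0$ there is an $A'\succeq A$ such that $\rho^\circ(A')\le\gamma\rho^\circ(A)$ and some feasible minimizer of $\operatorname{tr}(A'V)$ is supported within $L\mu$ of $\bar x$. Then $\mathrm{opt}_L\le\gamma\,\mathrm{opt}$.*

*Proof.* Assume $\mathrm{opt}_L>0$. The covariances of the feasible distributions supported within $L\mu$ of $\bar x$ form a polytope, which is nonempty by Lemma 2.1(i). By (2.1) and the minimax theorem, some $A\succeq0$ with $\rho^\circ(A)\le1$ satisfies $\operatorname{tr}(AV)\ge\mathrm{opt}_L$ on this polytope.

Let $V'$ be the covariance of the minimizer for $A'$ given by the hypothesis. For every feasible $V$,

$$\mathrm{opt}_L\le\operatorname{tr}(AV')\le\operatorname{tr}(A'V')\le\operatorname{tr}(A'V)\le\gamma\rho(V).\qquad∎$$

**THEOREM 2.6 (loss on general sets).** *Let $n\ge2$, $1<p\le\infty$, and $L\ge2$. Let $\gamma_p(n,L)$ be the least constant such that $\mathrm{opt}_L\le\gamma_p(n,L)\,\mathrm{opt}$ for $\rho=\|\cdot\|_p$ and all $\Omega$ and $\bar x$ as in the range problem. Then*

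$$\Big(1+\frac{n-1}{L^{2q}}\Big)^{1/q}\le\gamma_p(n,L)\le\Big(1+\frac{n-1}{(L/2)^{2q}}\Big)^{1/q}.$$

*Proof.* Given a nonzero $A\succeq0$ with largest eigenvalue $\alpha_1$, form $A'$ by raising every eigenvalue below $4\alpha_1/L^2$ to that value. By Lemma 2.1(i), a minimizer for $A'$ is supported within $L\mu$ of $\bar x$. Moreover,

$$\|A'\|_q^q\le\|A\|_q^q\big(1+(n-1)(2/L)^{2q}\big).$$

Lemma 2.5 gives the upper bound.

For the lower bound, let $e_1,\dots,e_n$ be the standard basis. Take $\bar x=0$ and

$$\Omega=\big((2\mathbb Z+1)\times h\mathbb Z^{n-1}\big)\cup\{\pm\ell e_2,\dots,\pm\ell e_n\}.$$

Here $h>0$, the covering radius is $\mu=(1+(n-1)h^2/4)^{1/2}$, and we choose $\ell>L\mu$. Every point of $\Omega$ within $L\mu$ of the origin has an odd first coordinate. So $\mathrm{opt}_L\ge1$.

Now spread mass $1-w$ evenly on $\pm e_1$ and mass $w$ evenly on the points $\pm\ell e_i$, $i\ge2$. Put $t=(n-1)^{1/q}/\ell^2$. The norm of the covariance is the $\ell_p$ norm of the pair $(1-w,\,w/t)$. At $w=t^q/(1+t^q)$ this equals $(1+t^q)^{-1/q}$. Letting $h\to0$ and $\ell\to L$ proves the claim. ∎

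In particular $\gamma_p(n,L)>1$ for every $L$, so no radius guarantees an exact solution on general sets. Even a fixed relative error needs $L$ of order $n^{1/4}$ for the Frobenius norm and of order $n^{1/2}$ for the operator norm.

Lattices do much better. The reason is the next lemma, which is also proved in Appendix A.

**LEMMA 2.7 (fine sublattices).** *A full-rank lattice $\Lambda\subset\mathbb R^n$ with covering radius $\mu$ has sublattices $\Lambda=\Gamma_1\supseteq\dots\supseteq\Gamma_n$ with the following properties. The span of $\Gamma_m$ has codimension less than $m$. For every $A\succ0$ with eigenvalues $\alpha_1\ge\dots\ge\alpha_n$,*

$$\mu_A(\Gamma_m)^2\le2\pi e\,\kappa^2\mu^2(1+\log n)\,\frac{\alpha_1+\dots+\alpha_m}{m}.$$

**THEOREM 2.8 (loss on lattices).** *There is an absolute constant $C$ such that the following holds for $n\ge2$ and $0<\varepsilon\le1$. For every full-rank lattice in $\mathbb R^n$, every mean, and every unitarily invariant norm,*

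$$\mathrm{opt}_L\le(1+\varepsilon)\,\mathrm{opt}\qquad\text{whenever }L\ge C\varepsilon^{-1}\log^2(n/\varepsilon).$$

*Proof.* We verify the hypothesis of Lemma 2.5 with $\gamma=1+5\varepsilon$, which suffices after rescaling $\varepsilon$.

Let $A\succeq0$ have largest eigenvalue $\alpha_1>0$. Let $K$ be the least integer with $(1+\varepsilon)^{1-K}\le\varepsilon/n$, so that $K=O(\varepsilon^{-1}\log(n/\varepsilon))$. Round each eigenvalue of $A$ up to the nearest number $\alpha_1(1+\varepsilon)^{-j}$ with $0\le j<K$. The resulting matrix $\tilde A\succ0$ has at most $K$ eigenspaces and satisfies

$$A\preceq\tilde A\preceq(1+\varepsilon)A+(\varepsilon\alpha_1/n)I.$$

Hence $\rho^\circ(\tilde A)\le(1+2\varepsilon)\rho^\circ(A)$.

Let $m$ range over the $J=1+\lfloor\log_2n\rfloor$ powers of two in $[1,n]$. Let $H_m$ be the smallest $\tilde A$-invariant subspace containing $(\operatorname{span}\Gamma_m)^\perp$. Put $H_{2m}=\mathbb R^n$ when $2m>n$. These subspaces are nested, $H_1=\{0\}$, and $\dim H_{2m}\le2Km$.

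Let $\beta_m$ be the average of the $m$ largest eigenvalues of $\tilde A$. Writing $P_H$ for the orthogonal projection onto $H$, define

$$A'=\tilde A+\eta\sum_m\beta_mP_{H_{2m}},\qquad\eta=\frac{\varepsilon}{2KJ}.$$

If $P$ is a projection of rank at most $m$, the eigenvalues of $\beta_mP$ are weakly majorized by those of $\tilde A$. Each $P_{H_{2m}}$ is a sum of at most $2K$ such projections. By Ky Fan's dominance theorem, every unitarily invariant norm of $A'$ is therefore at most $1+\varepsilon$ times that of $\tilde A$. It follows that $\rho^\circ(A')\le(1+5\varepsilon)\rho^\circ(A)$, and that the $m$ largest eigenvalues of $A'$ average at most $2\beta_m$.

Let $d$ be a Voronoi vector for $A'$, and let $d_m$ be its orthogonal projection onto $H_{2m}\cap H_m^\perp$. This subspace is $A'$-invariant, so $d_m$ is also the $A'$-orthogonal projection of $d$ onto it. The subspace lies in $\operatorname{span}\Gamma_m$. By Lemmas 2.1(iii) and 2.7,

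$$\eta\beta_m|d_m|^2\le|d_m|_{A'}^2\le4\mu_{A'}(\Gamma_m)^2\le16\pi e\,\kappa^2\mu^2(1+\log n)\beta_m.$$

Dividing by $\eta\beta_m$ and summing over $m$ gives

$$|d|^2=O\big(\mu^2\varepsilon^{-1}KJ^2\log n\big)=O\big(\mu^2\varepsilon^{-2}\log^4(n/\varepsilon)\big).$$

By Lemma 2.1(ii), this bounds the squared diameter of the support of a minimizer for $A'$, as required. ∎

## 3. Special cases.

The first example is a small instance of Theorem 2.2. The other two show that Theorem 2.4 needs both the lattice structure and the unitary invariance.

### 3.1. Five dimensions.

In the proof of Theorem 2.2 take $a=(2,2,-1,-1,1)$, so that $N=2$. The five heavy points are the origin and

$$(0,0,1,0,1),\quad(0,0,0,1,1),\quad(1,0,1,1,0),\quad(0,1,1,1,0).$$

The light point is $z^*=(1,1,1,1,0)$. Steps 2–4 show that, for every $p>1$ and $L<4$, some five-dimensional lattice has a mean with no solution supported within $L\mu$ of it. So the Delaunay radius $2\mu$ already fails in dimension five.

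### 3.2. A subset of the two-dimensional integer lattice.

Let

$$\Omega=\{(i,j)\in\mathbb Z^2:i\text{ odd}\}\cup\{(0,2k^2):k=0,1,2,\dots\}.$$

Its covering radius is $\sqrt5/2$. Take $\bar x=(0,k^2+(k+1)^2)$. A feasible distribution that avoids the line $i=0$ has $V_{11}\ge1$, and hence $\|V\|_p\ge1$.

Spreading mass $1-w$ evenly on $\bar x\pm e_1$ and mass $w$ evenly on $\bar x\pm(2k+1)e_2$ gives

$$V=\operatorname{diag}\big(1-w,\ (2k+1)^2w\big).$$

If $p>1$, then $\|V\|_p<1$ for small $w>0$. So every solution uses a point on the line $i=0$, at distance at least $2k+1$ from the mean. This one set therefore has unbounded range for every $p>1$.

### 3.3. Weighted norms.

Let $d\in\mathbb Z^2$ be primitive, and let $U$ be a unimodular matrix with $Ud=e_1$. Consider the weighted total variance $\operatorname{tr}(UVU^T)$ on $\mathbb Z^2$, with mean $d/2$. After the change of variables $U$, this is the total variance at mean $e_1/2$. The unique solution is therefore supported on $\{0,d\}$, and $d$ can be arbitrarily long.

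## 4. Discussion.

On a lattice, the MVP for any unitarily invariant norm can be solved exactly within a number of covering radii that depends only on the dimension. For every Schatten norm other than the trace, that number is $n^{n/2}$ up to a factor $e^{O(n)}$ in the worst case. The distant points improve the cost very little, since a polylogarithmic radius already achieves any fixed relative error. On general sets a fixed relative error requires a power of $n$.

We have not determined the exponential factor between Theorems 2.2 and 2.4. We also do not claim that Theorem 2.8 is sharp. It would be interesting to know whether its radius can be made independent of $n$.

## Appendix A. The canonical filtration.

A lattice is *stable* if it has determinant one and all of its nonzero sublattices have determinant at least one. We use two published results.

**Canonical filtration** ([3]; see also [6, section 2]). A lattice in a Euclidean space has a chain of primitive sublattices $\{0\}=\Lambda_0\subset\dots\subset\Lambda_r=\Lambda$ and numbers $0<s_1<\dots<s_r$ with the following property. Let $E_i$ be the orthogonal complement of $\operatorname{span}\Lambda_{i-1}$ in $\operatorname{span}\Lambda_i$, and let $P_i$ be the orthogonal projection onto $E_i$. Then $s_i^{-1}P_i\Lambda_i$ is stable.

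We call the numbers $s_i$, each repeated $n_i=\dim E_i$ times, the *scales* of $\Lambda$. Every sublattice of rank $k$ has determinant at least the product of the $k$ smallest scales. The filtration of $\Lambda_j$ is the initial part of the filtration of $\Lambda$.

**Covering radius of stable lattices.** There is an absolute constant $\kappa$ such that every stable lattice of rank $k$ has covering radius at most $\kappa\sqrt k$. Indeed, [6, section 6] bounds this radius by $2\sqrt k$ times the largest isotropic constant of a symmetric convex body of dimension at most $k$. Isotropic constants are uniformly bounded by [5].

Rounding a point successively in $E_j,E_{j-1},\dots,E_1$ now gives

$$\mu(\Lambda_j)^2\le\kappa^2\sum_{i\le j}n_is_i^2.\tag{A.1}$$

### A.1. Proof of Lemma 2.3.

Take the canonical filtration of $\Lambda$ for the inner product defined by $A$. Define a second Euclidean norm by

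$$\|z\|^2=\sum_is_i^{-2}|P_iz|_A^2.$$

In this norm each $P_i\Lambda_i$ is stable. So $\Lambda$ has determinant one, and each $\Lambda_j$ has covering radius at most $h=\kappa\sqrt n$. Set

$$\mathcal B=\{b\in\Lambda:\|b\|\le3h\}.$$

Property (ii) is Hadamard's inequality in the norm $\|\cdot\|$.

For (i), let $d$ be a Voronoi vector for $A$. By Lemma 2.1(iii) and (A.1),

$$\sum_{i\le j}|P_id|_A^2\le4\kappa^2\sum_{i\le j}n_is_i^2\qquad\text{for every }j.$$

The weights $s_i^{-2}$ are positive and decreasing, so summation by parts gives $\|d\|^2\le4\kappa^2n$. Thus $d\in\mathcal B$.

For (iii), put $\omega=(u^TA^{-1}u)^{1/2}$. Let $M_j$ be the maximum of $v\cdot z$ over $z\in\operatorname{span}\Lambda_j$ with $\|z\|=1$, attained at $z_j$. Choose $b\in\Lambda_j$ with $\|b-2hz_j\|\le h$. Then $b\in\mathcal B$, and

$$hM_j\le v\cdot b\le|u\cdot b|\le\omega|b|_A\le\omega s_j\|b\|\le3h\omega s_j.$$

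On $E_j$ we have $|z|_A=s_j\|z\|$, so $|v\cdot z|\le3\omega|z|_A$ there. The spaces $E_j$ are $A$-orthogonal and there are at most $n$ of them. Hence $v^TA^{-1}v\le9n\omega^2$.

Finally, the case $u=0$ of (iii) shows that $\mathcal B$ spans $\mathbb R^n$. ∎

### A.2. Proof of Lemma 2.7.

We first show that a lattice $\Gamma\subset\mathbb R^n$ of any rank, with Euclidean scales $\sigma_1\ge\sigma_2\ge\cdots$, satisfies

$$\mu_A(\Gamma)^2\le\kappa^2\sum_k\alpha_k\sigma_k^2.\tag{A.2}$$

Let $\tau_1\ge\tau_2\ge\cdots$ be the scales of $\Gamma$ for the inner product defined by $A$. Let $\Gamma'$ be a member of corank $j$ in the corresponding filtration. Eigenvalue interlacing and the determinant bound for sublattices give

$$\prod_{k\le j}\tau_k=\frac{\det_A\Gamma}{\det_A\Gamma'}\le\frac{\det\Gamma}{\det\Gamma'}\prod_{k\le j}\sqrt{\alpha_k}\le\prod_{k\le j}\sqrt{\alpha_k}\,\sigma_k.$$

Between consecutive such values of $j$, the logarithm of the left side is linear in $j$ and that of the right side is concave. So the inequality between the two ends holds for every $j$. Weak log-majorization implies weak majorization, and hence $\sum_k\tau_k^2\le\sum_k\alpha_k\sigma_k^2$. Together with (A.1), this proves (A.2).

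Now take the Euclidean canonical filtration of $\Lambda$, and let $\sigma_1\ge\dots\ge\sigma_n$ be its scales. For each $m$, let $i$ be the index with $s_i=\sigma_m$, and put $\Gamma_m=\Lambda_i$. These sublattices are nested, and the span of $\Gamma_m$ has codimension less than $m$.

The projection of $\Lambda$ orthogonal to $\Lambda_{i-1}$ has some rank $m'\ge m$, determinant at least $\sigma_m^{m'}$, and covering radius at most $\mu$. A ball of radius $\mu$ in dimension $m'$ has volume at most $(2\pi e\mu^2/m')^{m'/2}$, and this volume is at least the determinant. Hence $\sigma_m^2\le2\pi e\mu^2/m$.

The $k$th largest scale of $\Gamma_m$ is at most $\sigma_{\max(k,m)}$. So (A.2) gives

$$\mu_A(\Gamma_m)^2\le2\pi e\,\kappa^2\mu^2\sum_{k=1}^n\frac{\alpha_k}{\max(k,m)}\le2\pi e\,\kappa^2\mu^2(1+\log n)\,\frac{\alpha_1+\dots+\alpha_m}{m}.\qquad∎$$
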